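# Velocity multipliers in minimum-energy Mayer problems with viability constraints: bounded variation and a stable counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract:** Çiçek and Mahmudov obtained sufficient optimality conditions, with absolutely continuous adjoint functions, for second order differential inclusions with constraints on position and velocity. The usual way to make such conditions necessary is to admit functions of bounded variation. We examine this for convex minimum-energy problems satisfying the Slater condition. It succeeds, for every closed convex set of positions, if the set of velocities is locally $C^3$-diffeomorphic to a polyhedron. It fails for a problem in $\mathbb R^4$ with four linear position constraints and two convex quadratic velocity constraints. There, for an open set of initial data, the velocity multiplier and the third derivative of the optimal arc have no left limit at an interior instant. Deleting the position constraints, or either velocity constraint, restores bounded variation.

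**Key words:** Second order differential inclusions, viability constraints, Mayer problem, bounded variation, obstacle problem, chattering

## 1. Introduction

Optimality conditions for convex differential inclusions can be written in terms of dual cones and locally adjoint mappings [10]. Çiçek and Mahmudov [5] do this for the inclusion $x''\in F(x,x')$ with two viability constraints, $x\in M$ and $x'\in N$. Their sufficient conditions [5, Theorem 5.1] involve a pair $(x^*,v^*)$ for which $x^{*\prime}$ and $v^*$ are absolutely continuous. Multipliers of position constraints have atoms already in scalar examples [4], so these conditions are not necessary. We ask whether they become necessary when $x^{*\prime}$ and $v^*$ are only required to have bounded variation.

For minimum-energy problems this amounts to asking whether the jerk $\tilde x'''$ of the optimal arc has bounded variation. With position constraints alone, bounded variation follows from the multiplier rule; see [9] for a recent use of this fact. A velocity constraint leads to an obstacle problem for $\tilde x'$. The penalty method of Brezis and Stampacchia [3] then bounds the jerk. Hager [8] and Shvartsman and Vinter [12] study the corresponding Lipschitz continuity of optimal controls under first order state constraints. The closest earlier result is that of Brezis and Kinderlehrer [2], who prove that the reaction of a *scalar* obstacle has bounded variation for sufficiently regular data. We know of no counterpart for vector constraints with corners.

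Finer junction theory, such as that of Bonnans and Hermant [1], assumes finitely many junctions. Accumulating switches and contacts were found by Fuller [7] and Robbins [11], and more recently for chains of integrators [13].

We prove the following for minimum-energy problems satisfying the Slater condition.

* For all closed convex $M$ and $N$, the conditions of [5] become necessary and sufficient if the *sum* $x^{*\prime}+v^*$ has bounded variation, each summand is merely bounded, and the viability constraints are included in the terminal set (Theorem 3.1).
* Each summand has bounded variation if $N$ is locally $C^3$-diffeomorphic to a polyhedron (Theorem 5.1).
* If $N$ is the intersection of two circular cylinders and $M$ is a polyhedral cone, both summands can fail to have a one-sided limit, for an open set of initial data (Theorem 5.3).

The first statement uses standard tools. The other two are the contribution of this paper.

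Section 2 collects definitions and two facts on obstacle problems. Section 3 contains the optimality conditions and a variation estimate, whose proof uses a one-dimensional form of the monotonicity formula of Weiss [14].

In Section 4 we construct an arc that touches the four faces of a pyramid in turn while approaching its vertex, and we study its perturbations. The self-similar ansatz is of the kind used in [7, 11]. The main results are proved in Section 5.

Let $M,N\subseteq\mathbb R^n$ and $Q\subseteq\mathbb R^{2n}$ be closed convex sets and let $\varphi:\mathbb R^{2n}\to\mathbb R$ be convex. Over $x\in W^{2,2}([a,b];\mathbb R^n)$ we consider the problem

$$\text{minimize}\quad \frac12\int_a^b|x''(t)|^2dt+\varphi\big(x(b),x'(b)\big),\tag{1.1}$$

$$x(t)\in M,\quad x'(t)\in N,\quad t\in[a,b],\tag{1.2}$$

$$x(a)=\alpha_0,\quad x'(a)=\beta_0,\quad \big(x(b),x'(b)\big)\in Q.\tag{1.3}$$

This is a convex Mayer problem in the sense of [5]. To see this, add an unconstrained coordinate $x_0$ with zero initial data, take the constant mapping $F=\{(u_0,u):u_0\ge|u|^2/2\}$, and minimize $x_0'(b)+\varphi$.

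The *Slater condition* means that some feasible arc has $(x(t),x'(t))\in\operatorname{int}(M\times N)$ for all $t$. By coercivity and strict convexity, a feasible problem has a unique optimal arc.

## 2. Preliminaries

For a convex set $S$ and $x\in S$, the dual of the cone of tangent directions is
$$K_S^*(x)=\{x^*:\langle x^*,y-x\rangle\ge0\ \text{for all }y\in S\}.$$
We write $\operatorname{Var}f$ for the total mass of the distributional derivative $df$ on an open interval. Thus bounded variation is always understood up to null sets. Put $Q_0=Q\cap(M\times N)$.

**Definition 2.1** *A multiplier pair for a feasible arc $\tilde x$ consists of an absolutely continuous function $x^*$ and an integrable function $v^*$ such that $p=x^{*\prime}+v^*$ has bounded variation on $(a,b)$ and*

(i) *$\frac{dp}{|dp|}(t)\in K_M^*(\tilde x(t))$ for $|dp|$-almost every $t$, and $v^*(t)\in K_N^*(\tilde x'(t))$ a.e.;*

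(ii) *$\big(p(b-),-x^*(b)\big)\in\partial\varphi(\tilde x(b),\tilde x'(b))-K_{Q_0}^*(\tilde x(b),\tilde x'(b))$;*

(iii) *$x^*=\tilde x''$ a.e.*

For the constant mapping $F$ above, the locally adjoint mapping is $\{0\}$ wherever it is nonempty. The conditions of [5, Theorem 5.1] then force $x_0^*\equiv-1$. They reduce to (i)–(iii), with $Q$ in place of $Q_0$ and with $x^{*\prime},v^*$ absolutely continuous. Since $K_Q^*\subseteq K_{Q_0}^*$, Definition 2.1 includes these pairs and their analogues of bounded variation.

**Definition 2.2** *A closed convex set has polyhedral corners if, near each of its points, a $C^3$ diffeomorphism identifies it with a polyhedral cone.*

Examples are all polyhedra, all convex sets with $C^3$ boundary, and all convex sets given by finitely many $C^3$ inequalities with linearly independent active gradients.

The next two propositions are classical in substance (cf. [3]). We include their short proofs.

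**Proposition 2.3** *Let $f$ be bounded and measurable. If $v$ minimizes $\int_a^b(\frac12|v'|^2+\langle f,v\rangle)dt$ among the $N$-valued functions in $W^{1,2}$ with the same boundary values, then $v\in W^{2,\infty}$.*

**Proof** Let $P$ be the projection onto $N$. Replace the constraint by the penalty $\frac k2\operatorname{dist}(v,N)^2$. The minimizer $v_k$ satisfies $v_k''=f+k(v_k-Pv_k)$.

Suppose that $\operatorname{dist}(v_k,N)$ has a maximum $d>\|f\|_\infty/k$. It is attained at an interior point $t_0$. Put $e=(v_k(t_0)-Pv_k(t_0))/d$. The function $\langle e,v_k(t)-Pv_k(t_0)\rangle$ is at most $\operatorname{dist}(v_k(t),N)$, so it also has a maximum at $t_0$. But its second derivative is positive a.e. near $t_0$, a contradiction.

Hence $\operatorname{dist}(v_k,N)\le\|f\|_\infty/k$ and $|v_k''|\le2\|f\|_\infty$. A subsequence converges in $C^1$ to a constrained minimizer, which equals $v$ by strict convexity. □

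**Proposition 2.4** *Let $\varepsilon,t_*>0$. Let $\psi$ be continuous on $[-1,t_*]$, with $\psi+\varepsilon\tau^2/2$ convex, $\psi=0$ for $\tau\le0$, and $0\le\psi<\varepsilon\tau^2/2$ for $\tau>0$. Let $\psi(t_*)<z_0<\varepsilon t_*^2/2$. Then exactly one $z\in W^{2,\infty}$ satisfies*

$$z|_{[-1,0]}=0,\quad z(t_*)=z_0,\quad z\ge\psi,\quad |z''|\le\varepsilon,\quad(\varepsilon-z'')(z-\psi)=0.\tag{2.1}$$

*The set $\{z=\psi\}$ has positive measure in every interval $(0,\tau_1)$.*

**Proof** Define $z$ by letting $z-\varepsilon\tau^2/2$ be the least concave majorant of $\psi-\varepsilon\tau^2/2$, after the value $\psi(t_*)$ has been raised to $z_0$. Then $z(t_*)=z_0$ and $z''\le\varepsilon$, with equality where $z>\psi$. The tangents to $-\varepsilon\tau^2/2$ at points $\tau\le0$ are majorants, so $z$ vanishes at these points.

At an interior contact point, the second differences of $z$ dominate those of $\psi$. Thus the continuous function $z+\varepsilon\tau^2/2$ has nonnegative second differences of small step at every interior point, and is convex. This proves (2.1).

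Two solutions satisfy $\int(z_1'-z_2')^2=-\int(z_1''-z_2'')(z_1-z_2)\le0$, so they coincide.

If the last assertion failed, we would have $z=\varepsilon\tau^2/2$ on a maximal interval $[0,\tau_1]$ with $\tau_1>0$. Since $z(\tau_1)>\psi(\tau_1)$, maximality gives $\tau_1=t_*$. This contradicts the bound on $z_0$. □

We also use Fan's fixed point theorem [6]: a set-valued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point if its graph is closed and its values are nonempty and convex.

## 3. Optimality conditions and a variation estimate

**Theorem 3.1** *A feasible arc of (1.1)–(1.3) that has a multiplier pair is optimal. Under the Slater condition, the optimal arc has a multiplier pair with $x^{*\prime},v^*\in L^\infty$.*

**Proof** Let $x$ be feasible and $h=x-\tilde x$. Integration by parts gives

$$\int_a^b\langle\tilde x'',h''\rangle dt=\langle x^*(b),h'(b)\rangle-\langle p(b-),h(b)\rangle+\int_{(a,b)}\langle h,dp\rangle+\int_a^b\langle v^*,h'\rangle dt.$$

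The last two terms are nonnegative by (i). By (ii), the sum of the first two is at least $\varphi(\tilde x(b),\tilde x'(b))-\varphi(x(b),x'(b))$. Convexity of the energy proves sufficiency.

For necessity, regard (1.2) as two constraints in the space of continuous functions. Their indicator functions are continuous at the Slater arc, and the endpoint map is onto $\mathbb R^{2n}$. The sum and chain rules of convex analysis therefore give vector measures $\mu,\nu$ and $(\zeta_0,\zeta_1)\in\partial\varphi-K_Q^*$ such that

$$\int_a^b\langle\tilde x'',h''\rangle dt+\langle\zeta_0,h(b)\rangle+\langle\zeta_1,h'(b)\rangle=\int\langle h,d\mu\rangle+\int\langle h',d\nu\rangle$$

whenever $h(a)=h'(a)=0$. Moreover, $\int\langle y-\tilde x,d\mu\rangle\ge0$ for every continuous $M$-valued $y$, and likewise for $\nu$, $\tilde x'$ and $N$.

Take $y=\tilde x+\chi(m-\tilde x)$, where $0\le\chi\le1$ is continuous and $m$ ranges over a countable dense subset of $M$. This shows that $d\mu/|d\mu|\in K_M^*(\tilde x)$. Similarly $d\nu/|d\nu|\in K_N^*(\tilde x')$.

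Absorb the atoms at $b$ into $(\zeta_0,\zeta_1)$, which then lies in $\partial\varphi-K_{Q_0}^*$. Put $p(t)=\zeta_0-\mu((t,b))$ and $v=\tilde x'$. For $k\in W^{1,2}$ with $k(a)=0$ we obtain

$$\int_a^b\big(\langle v',k'\rangle+\langle p,k\rangle\big)dt+\langle\zeta_1,k(b)\rangle=\int_{(a,b)}\langle k,d\nu\rangle.$$

So Proposition 2.3 applies with $f=p$. It follows that $\nu$ has the bounded density $v^*=p-v''$ on $(a,b)$ and that $v'(b)=-\zeta_1$. Take $x^*=v'$. □

The next estimate makes no assumption on the number of contacts or on the independence of the constraints.

**Lemma 3.2** *For $\ell_1,\dots,\ell_m\in\mathbb R^n$ and $\Lambda\ge1$ there is a constant $C_0$ with the following property. On a bounded open interval $I$, let $f$ have bounded variation. Let $G$ be an absolutely continuous symmetric matrix function with eigenvalues in $[\Lambda^{-1},\Lambda]$ and $\operatorname{Var}G\le\Lambda$. Suppose that $v\in W^{2,1}(I)$ satisfies $\langle\ell_i,v\rangle\ge0$ for all $i$, and*

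$$f(t)-G(t)v''(t)\in\operatorname{span}\{\ell_i:\langle\ell_i,v(t)\rangle=0\}\quad\text{a.e.}\tag{3.1}$$

*Then $\operatorname{Var}v''\le C_0(\|f\|_\infty+\operatorname{Var}f)$.*

**Proof** Let $\mathcal L$ be the finite family of orthogonal complements of subsets of $\{\ell_1,\dots,\ell_m\}$. Let $L(t)\in\mathcal L$ be the complement of the span in (3.1). Almost everywhere, $v,v',v''\in L(t)$. Writing $P_L$ for the orthogonal projection and $G_L=P_LG|_L$, we get

$$v''=G_{L(t)}^{-1}P_{L(t)}f,\qquad |v''|\le\Lambda|f|.\tag{3.2}$$

In particular, when estimates on subintervals are added, each cut point contributes at most $2\Lambda\|f\|_\infty$.

We use induction on $m+n$. The cases $m=0$ and $n=0$ are clear. The induction hypothesis applies on any subinterval where one of the following holds.

(a) Some $\langle\ell_i,v\rangle$ is positive throughout. We then delete $\ell_i$.

(b) The values of $v$ lie in a prescribed hyperplane through the origin. We then project (3.1) onto it.

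It also applies if $V=\operatorname{span}\{\ell_i\}\ne\mathbb R^n$. In the splitting $V\oplus V^\perp$ we have $v_2''=G_{22}^{-1}(f_2-G_{21}v_1'')$. The component $v_1$ satisfies (3.1) with the matrix $G_{11}-G_{12}G_{22}^{-1}G_{21}$, the force $f_1-G_{12}G_{22}^{-1}f_2$, and a larger $\Lambda$. We may therefore assume that the $\ell_i$ span $\mathbb R^n$.

Call a compact interval $J\subset I$ *full* if every $\langle\ell_i,v\rangle$ has a zero in $J$. The derivative vanishes at such a zero as well. Hence, if $|f|\le2$,

$$|v|\le C|J|^2,\qquad|v'|\le C|J|\qquad\text{on every full }J.\tag{3.3}$$

*Step 1: nearly constant data.* Fix a unit vector $f_0$ and a symmetric matrix $G_0$ with eigenvalues in $[\Lambda^{-1},\Lambda]$. We claim that, for some $\eta>0$, the conditions
$$|f-f_0|\le\eta,\qquad |G-G_0|\le\eta,\qquad \operatorname{Var}f\le1$$
imply a uniform bound on $\operatorname{Var}v''$. The positive constants below may depend on $f_0$ and $G_0$, but not on $\eta$ once it is small.

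Let $u=\langle f_0,v\rangle$. For almost every $t$ there are two cases. If $P_{L(t)}f_0=0$, then $u=u''=0$. Otherwise (3.2) and the finiteness of $\mathcal L$ give $u''\ge c>0$. Thus $u$ is convex.

If $\{u'=0\}$ is a nondegenerate interval, then $u=0$ on it and (b) applies. On each of the intervals $\{u'>0\}$ and $\{u'<0\}$ the function $u$ has at most one zero, so $u''\ge c$ a.e. By time reversal, it suffices to treat the case where $u'>0$ and $u''\ge c$ on $I$.

We shall bound the number of pairwise disjoint full intervals. This is enough. Indeed, a family of compact intervals with at most $K$ pairwise disjoint members is met by a set of $K$ points: choose the infimum of the right endpoints, discard the intervals containing it, and repeat. Case (a) then holds on each complementary interval.

Let $J_1<\dots<J_K$ be disjoint full intervals. By (3.3) they are nondegenerate. The substitution $v\mapsto r^{-2}v(t_0+rt)$ preserves the hypotheses, so we may assume $J_1=[0,1]$. For $t\ge1$ in $I$,

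$$|v|\le Ct^2,\qquad|v'|\le Ct,\qquad u'\ge ct,\qquad u\ge ct^2/2-C.\tag{3.4}$$

If $J_k=[t_1,t_2]$ with $k\ge2$, then $ct_2\le C(t_2-t_1)$ by (3.3). Thus, in the variable $s=\log t$, these intervals have length at least some $c_1>0$.

Put $w(s)=e^{-2s}v(e^s)$ for $s\ge0$. Then $v''=\ddot w+3\dot w+2w$, and $w,\dot w,\ddot w$ are uniformly bounded. Since $\dot w\in L(t)$,

$$\big\langle G(\ddot w+3\dot w+2w)-f,\dot w\big\rangle=0.$$

Integrating by parts and using the bounds on $\operatorname{Var}G$ and $\operatorname{Var}f$, we obtain

$$\int|\dot w|^2ds\le C.\tag{3.5}$$

Consider the finite set $Z=\{\frac12(G_0)_L^{-1}P_Lf_0:L\in\mathcal L\}$. Choose $\varrho\in(0,c/4)$ such that the closed $\varrho$-balls around its points are disjoint and, on each ball with nonzero center, some $\langle\ell_i,\cdot\rangle$ has no zero. By (3.4) there is a fixed $s_0\ge1$ with $|w|\ge c/4$ for $s\ge s_0$. On a full interval beyond $s_0$, the curve $w$ therefore cannot stay in one of these balls. So each such $J_k$ contains a point $s_k$ with $\operatorname{dist}(w(s_k),Z)>\varrho$.

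If $\eta$ is small enough, there is $c_2>0$ such that every such point satisfies

$$\int_{s_k-1}^{s_k}|\dot w|^2ds\ge c_2.\tag{3.6}$$

Suppose not. Then there are solutions $w^j$ on a unit interval with $f^j\to f_0$ and $G^j\to G_0$ uniformly and $\dot w^j\to0$ in $L^2$. Along a subsequence, $w^j$ converges uniformly to a constant $\bar w\notin Z$, and $\ddot w^j\to0$ weakly. Let $\bar L=\{\ell_i:\langle\ell_i,\bar w\rangle=0\}^\perp$. For large $j$, every constraint active for $w^j$ is active at $\bar w$. Projecting (3.1) onto $\bar L$ and passing to the limit gives $P_{\bar L}(2G_0\bar w-f_0)=0$. Since $\bar w\in\bar L$, this means $\bar w\in Z$, a contradiction.

The intervals $[s_k-1,s_k]$ overlap at most $2+1/c_1$ times, and only boundedly many $J_k$ start before $s_0$. Thus (3.5) and (3.6) bound $K$, which proves the claim.

*Step 2: general data.* The set of pairs $(f_0,G_0)$ is compact, and (3.1) is positively homogeneous in $(v,f)$. Hence there are $\eta_0\in(0,1)$ and $C_1$ such that, on any subinterval $(t',t'')$,

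$$\operatorname{Var}G\le\eta_0,\quad\operatorname{Var}f\le\eta_0|f(t'+)|\quad\Longrightarrow\quad\operatorname{Var}v''\le C_1|f(t'+)|.\tag{3.7}$$

After boundedly many cuts we may assume $\operatorname{Var}G\le\eta_0$ on $I$. Fix $\lambda>0$. Starting from $t_0=\inf I$, put $m_j=\max\{|f(t_j+)|,\lambda\}$. Let $t_{j+1}\le\sup I$ be maximal with $\operatorname{Var}(f;(t_j,t_{j+1}))\le\eta_0m_j$.

Except on the last interval, $|df|((t_j,t_{j+1}])\ge\eta_0m_j$. The partition is therefore finite, and
$$\sum_j m_j\le\eta_0^{-1}\operatorname{Var}f+\|f\|_\infty+\lambda.$$
Replace $v''$ by zero on those intervals for which $|f(t_j+)|<\lambda$. By (3.2), this changes it by at most $2\Lambda\lambda$. By (3.2) and (3.7), the new function has variation at most $C\sum_j m_j$. Let $\lambda\to0$ and use the lower semicontinuity of the variation. □

**Corollary 3.3** *Let $N$ have polyhedral corners. On a compact interval, let $f$ have bounded variation, and let $v\in W^{2,\infty}$ satisfy $v\in N$ and $f-v''\in K_N^*(v)$ a.e. Then $v''$ has bounded variation.*

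**Proof** Cover the interval by finitely many subintervals on which $v=\Xi(w)$, where $\Xi$ is a $C^3$ chart and $w$ lies in a polyhedral cone $S$. With $D=\Xi'(w)$ we have

$$D^{\mathsf T}\big(f-\Xi''(w)[w',w']\big)-D^{\mathsf T}Dw''\in K_S^*(w).$$

The matrix $D^{\mathsf T}D$ is Lipschitz in $t$ and positive definite. The first term has bounded variation. Lemma 3.2 shows that $w''$, and hence $v''$, has bounded variation. □

## 4. A self-similar arc in a pyramid

For parameters $\kappa>0$ and $\sigma\in(0,1)$, put

$$n_k=\Big(\cos\frac{k\pi}2,\ \sin\frac{k\pi}2,\ \kappa\Big),\qquad Y(\tau)=\sum_{k\in\mathbb Z}\sigma^k(\tau-2^{-k})_+^3\,n_k,\quad\tau>0.$$

The $n_k$ are the inner normals of the pyramid $\Pi=\{y\in\mathbb R^3:|y_1|\le\kappa y_3,\ |y_2|\le\kappa y_3\}$. If $R$ is the rotation with $Rn_k=n_{k+1}$, then

$$Y(\tau/2)=\frac\sigma8RY(\tau).\tag{4.1}$$

Define

$$\omega_l=\Big(\kappa^2+\cos\frac{l\pi}2\Big)\sigma^l,\qquad D_j(\zeta)=\sum_{l\ge1}\omega_l(1-2^{-l})^j\zeta^l,\quad|\zeta|<1/\sigma.$$

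**Lemma 4.1** *There are $\sigma\in(0,2/5)$ and $\kappa>0$ with $D_3(1)=D_2(1)=0<D_1(1)$.*

**Proof** Let $S_j(r,q)=\sum_{l\ge1}q^l(1-r^l)^j$. Then
$$D_j(1)=\kappa^2S_j(\tfrac12,\sigma)+S_j(\tfrac14,-\sigma^2).$$
The recursion $S_{j+1}(r,q)=S_j(r,q)-S_j(r,rq)$ gives

$$S_1=\frac{(1-r)q}{(1-q)(1-rq)},\qquad\frac{S_2}{S_1}=\frac{(1-r)(1+rq)}{1-r^2q},\qquad\frac{S_3}{S_2}=\frac{(1-r)\big(1+2r(1+r)q+r^3q^2\big)}{(1+rq)(1-r^3q)}.$$

Compare the values of $S_3/S_2$ at $(\frac12,\sigma)$ and at $(\frac14,-\sigma^2)$. As $\sigma\to0$ they tend to $1/2$ and $3/4$. At $\sigma=2/5$ they are $27/38>0.71$ and $6753/9624<0.71$. So they agree for some $\sigma\in(0,2/5)$.

Put $\kappa^2=-S_2(\frac14,-\sigma^2)/S_2(\frac12,\sigma)>0$. Then $D_2(1)=D_3(1)=0$, and

$$D_1(1)=\kappa^2S_2(\tfrac12,\sigma)\left(\frac{4-\sigma}{2+\sigma}-\frac{16+\sigma^2}{12-3\sigma^2}\right).$$

The first fraction exceeds $3/2$ and the second is less than $3/2$. □

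We fix these parameters. Numerically, $\sigma\approx0.388$ and $\kappa\approx0.51$.

**Lemma 4.2** (a) *The function $\langle n_k,Y\rangle$ is positive on $(0,\infty)$ except at the points $2^{-l}$ with $l\equiv k\pmod4$. At these points it vanishes together with its derivative, and its second derivative is positive.*

(b) *The function $Y_1'-Y_2'$ has a simple zero at which $Y_1'\ne0$.*

**Proof** (a) By (4.1) it suffices to study $d=\langle n_0,Y\rangle=Y_1+\kappa Y_3$ on $[\frac1{16},1]$. Since $(d,d',d'')(1)=(D_3(1),3D_2(1),6D_1(1))$, we have $d=d'=0<d''$ at both ends.

The function $Y_1''$ is affine on $[\frac14,1]$ and satisfies $Y_1''(\tau/4)=-\frac{\sigma^2}4Y_1''(\tau)$. Also $Y_1''(1)=6S_1(\frac14,-\sigma^2)<0$. Hence
$$Y_1''(\tfrac14)>0,\qquad Y_1''(\tfrac12)=\big(\tfrac13-\tfrac{\sigma^2}6\big)Y_1''(1)<0,\qquad Y_1''(\tfrac18)>0.$$
As $Y_3''>0$, the piecewise affine function $d''$ is positive at all its nodes except possibly $\frac12$. Thus $d$ is strictly convex on two end intervals and concave between them. Its double zeros at the ends then make it positive in the interior.

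(b) On $[\frac14,1]$ the function $Y_1'$ is a polynomial of degree at most two. Its end values have opposite signs, because $Y_1'(1)=3S_2(\frac14,-\sigma^2)<0$. So it has exactly one zero $\bar\tau$ there. By (4.1), the zeros of $Y_1'$ are $4^l\bar\tau$ and those of $Y_2'$ are $4^l\bar\tau/2$. In particular, $Y_1'$ and $Y_2'$ have no common zero.

The function $W=Y_1'-Y_2'$ is a $C^1$ quadratic spline whose second derivative jumps at every knot $2^{-k}$. It satisfies $W(\tau/4)=-\frac{\sigma^2}{16}W(\tau)$, so it changes sign.

Suppose that $W$ has a multiple zero at a knot $\tau_1$. Then it has another at $\tau_1/4$. Matching values and slopes at $\tau_1/2$ forces $W=0$ on $[\tau_1/4,\tau_1]$, contrary to the jump at $\tau_1/2$. So zeros at knots are simple, and no polynomial piece vanishes identically. A sign change inside a piece is simple as well. □

We now move the knots and the weights. Let

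$$u=\big(t_*,\rho,m,(A_k,B_k)_{k\ge0}\big),\qquad\tau_k=\rho2^{-k}(1+A_k),\qquad\mu_k=m\sigma^k(1+B_k),$$

$$y_u(\tau)=\sum_{k\ge0}\mu_k(\tau-\tau_k)_+^3n_k.$$

At $u^0=(\frac32,1,1,0)$ we have $y_{u^0}=Y$ on $(0,2]$. For a $C^1$ curve $y$, define

$$\Psi(u;y)=\left(\big(y(t_*),y'(t_*)\big),\ \Big(\frac{\langle n_k,y'(\tau_k)\rangle}{3m\rho^2(\sigma/4)^k},\ \frac{\langle n_k,y(\tau_k)\rangle}{m\rho^3(\sigma/8)^k}\Big)_{k\ge0}\right).$$

This expression is linear in $y$. Put $\xi^0=(Y(\frac32),Y'(\frac32))$. Let $X_\theta$ be the Banach space of sequences $(c_k)_{k\ge0}$ in $\mathbb R^2$ with finite norm $\sup_k\theta^{-k}|c_k|$.

**Lemma 4.3** *For some $\theta\in(\frac12,1)$ there is a continuous map $\Sigma$ from a neighborhood of $(\xi^0,0)$ in $\mathbb R^6\times X_\theta$ to $\mathbb R^3\times X_\theta$ such that $\Sigma(\xi^0,0)=u^0$, and $u=\Sigma(q)$ satisfies $\Psi(u;y_u)=q$.*

**Proof** Near $u^0$, the sequence part of $\Psi(u;y_u)$ is

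$$E_{j,k}=\sum_{l\ge1}\omega_l(1+B_{k+l})\big(1+A_k-2^{-l}(1+A_{k+l})\big)^j,\qquad j=2,3.$$

It does not depend on $t_*,\rho,m$, and it vanishes at $u^0$ by Lemma 4.1. Thus $u\mapsto\Psi(u;y_u)$ is locally a continuous polynomial map between the stated spaces. By the implicit function theorem, it suffices to show that its derivative at $u^0$ has a bounded right inverse.

*The sequence part.* The derivative of $E$ has the form $(\mathcal Tc)_k=\sum_{l\ge0}T_lc_{k+l}$, with symbol

$$T(\zeta)=\sum_{l\ge0}T_l\zeta^l=\begin{pmatrix}2\big(D_1(1)-D_1(\zeta/2)\big)&D_2(\zeta)\\-3D_2(\zeta/2)&D_3(\zeta)\end{pmatrix}.$$

We find three zeros of $\Delta=\det T$ in $(-1,1)$. First, $\Delta(0)=0$ and $\Delta'(0)=D_1(1)\kappa^2\sigma/4>0$.

Next, the identity $D_{j+1}(\zeta)=D_j(\zeta)-D_j(\zeta/2)$ and Lemma 4.1 give

$$D_2(\tfrac12)=0,\qquad D_1(1)=D_1(\tfrac12)=D_1(\tfrac14).\tag{4.2}$$

Hence the first row of $T(\frac12)$ vanishes, and $\Delta(\frac12)=0$.

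Finally, let $O_j(\zeta)=\kappa^2\sum_{l\text{ odd}}\sigma^l(1-2^{-l})^j\zeta^l$ be the odd part of $D_j$. By (4.2) and Lemma 4.1,

$$\Delta(-1)=12\,O_2(\tfrac12)O_2(1)-8\,O_1(\tfrac12)O_3(1).$$

Termwise, $O_2(\frac12)\ge\frac12O_1(\frac12)$. Since $\sigma<2/5$, we also have

$$O_3(1)-\tfrac34O_2(1)\le\kappa^2\Big(-\frac\sigma{16}+\frac{\sigma^3}{4(1-\sigma^2)}\Big)<0.$$

So $\Delta(-1)>0$. As $\Delta$ is negative just to the left of $0$, it has a zero $\zeta_1\in(-1,0)$.

Choose $\theta\in(\max\{\frac12,|\zeta_1|\},1)$ so that the nonzero analytic function $\Delta$ has no zero on $|\zeta|=\theta$. On this circle $T(\zeta)^{-1}=\sum_{l\in\mathbb Z}U_l\zeta^l$, with real matrices $U_l$ and $\sum|U_l|\theta^l<\infty$. Extend $e\in X_\theta$ by zero to negative indices. The formula $c_k=\sum_lU_le_{k+l}$ defines a bounded right inverse of $\mathcal T$.

The kernel of $\mathcal T$ contains three independent sequences $(\zeta^kc)_{k\ge0}$, where $\zeta\in\{0,\frac12,\zeta_1\}$, $0\ne c\in\ker T(\zeta)$, and $0^0=1$. Together with the directions of $t_*,\rho,m$, they span a six-dimensional space on which the derivative of $E$ vanishes. It remains to show that the derivative of the $\mathbb R^6$ part is injective on this space.

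*The finite-dimensional part.* Denote a variation in this space by a dot. Put $\vartheta_k=\dot\tau_k-\dot t_*$ and, with all other quantities evaluated at $u^0$,

$$h(\tau)=\sum_{k\ge0}\big[\dot\mu_k(\tau-\tau_k)_+^3-3\mu_k\vartheta_k(\tau-\tau_k)_+^2\big]n_k.$$

The variation of $(y_u(t_*),y_u'(t_*))$ is $(h(\frac32),h'(\frac32))$. The equation $\dot E=0$ says that

$$\langle n_k,h(\tau_k)\rangle=0,\qquad\langle n_k,h'(\tau_k)\rangle=-\vartheta_k\langle n_k,Y''(\tau_k)\rangle.$$

Suppose that $h(\frac32)=h'(\frac32)=0$. Substitute the uniformly convergent series for one factor $h''$ and integrate by parts:

$$\int_0^{3/2}|h''|^2d\tau=6\sum_k\big\langle n_k,\dot\mu_kh(\tau_k)+\mu_k\vartheta_kh'(\tau_k)\big\rangle=-6\sum_k\mu_k\vartheta_k^2\langle n_k,Y''(\tau_k)\rangle.$$

By Lemma 4.2(a), $h''=0$ and all $\vartheta_k=0$. Hence all $\dot\mu_k=0$. Thus $2^{-k}(\dot\rho+\dot A_k)=\dot t_*$ and $\dot m+\dot B_k=0$ for every $k$. Since $\dot A_k,\dot B_k\to0$, the variation is zero. □

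## 5. Main results

**Theorem 5.1** *Let (1.1)–(1.3) satisfy the Slater condition, and let $N$ have polyhedral corners. A feasible arc is optimal if and only if it has a multiplier pair for which both $x^{*\prime}$ and $v^*$ have bounded variation. In particular, the jerk of the optimal arc has bounded variation.*

**Proof** Sufficiency is part of Theorem 3.1. For necessity, take the pair given by that theorem and apply Corollary 3.3 with $v=\tilde x'$ and $f=p$. Then $x^{*\prime}=v''$ and $v^*=p-v''$ have bounded variation. □

We now show that the hypothesis on $N$ cannot be replaced by a description through finitely many convex analytic inequalities.

**Example 5.2** *With $\kappa$ from Lemma 4.1 and $\varepsilon>0$, consider the following problem in $\mathbb R^4$ with a free right endpoint:*

$$\text{minimize}\quad\frac12\int_0^2|x''(t)|^2dt-\varepsilon x_4(2),\qquad x(0)=\alpha_0,\quad x'(0)=\beta_0,\tag{5.1}$$

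$$|x_1|\le\kappa x_3,\qquad|x_2|\le\kappa x_3,\tag{5.2}$$

$$(x_1')^2+(x_4')^2\le1,\qquad(x_2')^2+(x_4')^2\le1.\tag{5.3}$$

The two cylinders in (5.3) are tangent at the velocity $(0,0,0,1)$. They meet along edges that flatten out near this point. The position constraints will make the velocity wind around it. At every transversal crossing of an edge, however flat, the velocity has to leave the boundary, and the multiplier drops to zero.

**Theorem 5.3** *For every sufficiently small $\varepsilon>0$ there is a nonempty open set of initial data $(\alpha_0,\beta_0)\in\mathbb R^8$ with the following properties. Problem (5.1)–(5.3) satisfies the Slater condition, and for some $t_*\in(1,2)$ its optimal arc satisfies*

$$\operatorname*{ess\,liminf}_{t\uparrow t_*}\tilde x_4'''(t)=-\varepsilon,\qquad\operatorname*{ess\,limsup}_{t\uparrow t_*}\tilde x_4'''(t)=0.\tag{5.4}$$

*Consequently, for every multiplier pair, neither $x^{*\prime}$ nor $v^*$ agrees a.e. with a function having a left limit at $t_*$.*

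**Proof** Define $\gamma>4$ by $2^{-\gamma}=\sigma/8$. Put
$$\phi(r)=1-\sqrt{1-r^2},\qquad g(w)=\max\{\phi(w_1),\phi(w_2)\}$$
for $w\in[-1,1]^2\times\mathbb R$. The function $g$ is convex and even, and $N=\{(w,w_4):|w_4|\le1-g(w)\}$. Fix

$$\xi\in\mathbb R^6,\quad|\xi-\xi^0|<\sqrt\varepsilon,\qquad z_0\in(\varepsilon/4,\varepsilon/2).\tag{5.5}$$

All constants below are independent of $\varepsilon,\xi,z_0$.

*Step 1: a fixed point.* Let $\mathcal B$ be the set of measurable $\Phi:[0,2]\to\mathbb R^3$ with $|\Phi(\tau)|\le\sqrt\varepsilon\,\tau^{\gamma-1}$. It is convex and weak* compact in $L^\infty$. Put
$$\mathcal I\Phi(\tau)=\frac12\int_0^\tau(\tau-s)^2\Phi(s)\,ds.$$
Then $|(\mathcal I\Phi)^{(j)}|\le\sqrt\varepsilon\,\tau^{\gamma+2-j}$ for $0\le j\le3$. Hence, for a suitable $C_1$ and all $u$ near $u^0$, the element $\Psi(u;\mathcal I\Phi)$ belongs to

$$\mathcal E=\big\{(\bar e,(e_k)):|\bar e|\le C_1\sqrt\varepsilon,\ |e_k|\le C_1\sqrt\varepsilon\,4^{-k}\big\}.$$

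This set is convex, and it is compact in $\mathbb R^6\times X_\theta$ because $\theta>1/4$.

Given $(e,\Phi)\in\mathcal E\times\mathcal B$, let

$$u=\Sigma\big((\xi,0)-e\big),\qquad y=y_u+\mathcal I\Phi,$$

and extend $y$ and $\Phi$ by zero to $\tau\le0$. As $\varepsilon\to0$, $u$ tends to $u^0$ uniformly in these choices. In particular, $t_*\in(1,2)$ for small $\varepsilon$.

Since $\sum_{\tau_k<\tau}\mu_k\le C\tau^{\gamma-3}$, we have $|y^{(j)}|\le C\tau_+^{\gamma-j}$ for $0\le j\le3$. The functions $\psi_i=\phi(\varepsilon y_i')$, $i=1,2$, therefore lie in $W^{2,\infty}$ and satisfy

$$0\le\psi_i\le C\varepsilon^2\tau_+^{2\gamma-2},\qquad|\psi_i''|\le C\varepsilon^2\tau_+^{2\gamma-4}.\tag{5.6}$$

For small $\varepsilon$, Proposition 2.4 applies to $\psi=\max\{\psi_1,\psi_2\}=g(\varepsilon y')$. Extend its solution $z$ to $[-1,2]$ as a $C^1$ function with $z''=\varepsilon$ beyond $t_*$. Put $\nu=\varepsilon-z''$, so that $0\le\nu\le2\varepsilon$.

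Assign to $(e,\Phi)$ the set of all pairs $(\Psi(u;\mathcal I\Phi),\hat\Phi)$ such that $\hat\Phi$ is measurable and

$$\varepsilon\hat\Phi\in\nu\,\partial g(\varepsilon y')\quad\text{a.e. on }[0,2].\tag{5.7}$$

This set is nonempty and convex. Subgradients of $g$ at $w$ have norm at most $2|w|$ when $|w|\le\frac12$. Hence $|\hat\Phi|\le C\varepsilon\tau^{\gamma-1}$, and the assigned set lies in $\mathcal E\times\mathcal B$ for small $\varepsilon$.

The set $\mathcal E\times\mathcal B$ is metrizable, so closedness of the graph can be checked on sequences. If $(e,\Phi)$ converges, then $u$ converges in norm, and $\mathcal I\Phi$ and $y$ converge in $C^1$. Thus $\Psi(u;\mathcal I\Phi)$ converges coordinatewise, and hence in $\mathcal E$. By compactness and the uniqueness in (2.1), $z$ converges in $C^1$ and $\nu$ converges weak*. Finally, (5.7) is equivalent to the inequalities

$$\langle\varepsilon\hat\Phi,w-\varepsilon y'\rangle\le\nu\big(g(w)-g(\varepsilon y')\big)\quad\text{a.e.},\qquad w\in[-1,1]^2\times\mathbb R,\tag{5.8}$$

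and these pass to the limit.

Fan's theorem gives a fixed point. At this point $\Psi(u;y)=(\xi,0)$, that is,

$$\big(y(t_*),y'(t_*)\big)=\xi,\qquad\langle n_k,y(\tau_k)\rangle=\langle n_k,y'(\tau_k)\rangle=0,\quad k\ge0.\tag{5.9}$$

Moreover, (5.8) holds with $\hat\Phi=\Phi$.

*Step 2: feasibility.* Consider the rescaled curves

$$y^{[k]}(\tau)=\frac{(8/\sigma)^k}{m\rho^3}R^{-k}y(\rho2^{-k}\tau)=\sum_{l\ge-k}\sigma^l(1+B_{k+l})\big(\tau-2^{-l}(1+A_{k+l})\big)_+^3n_l+O(\sqrt\varepsilon\,4^{-k}).$$

The remainder is measured in $C^2$ on compact sets. On $[\frac34,\frac74]$ these curves tend to $Y$ in $C^2$ as $\varepsilon\to0$, uniformly in $k\ge0$. For fixed $\varepsilon$, they tend to $Y$ in $C^2_{\rm loc}(0,\infty)$ as $k\to\infty$.

By Lemma 4.2(a), the only contact of $Y$ with $\partial\Pi$ on $[\frac34,\frac74]$ is the nondegenerate double zero of $\langle n_0,Y\rangle$ at $1$. By (5.9), $\langle n_0,y^{[k]}\rangle$ has a double zero at $1+A_k$. So, for small $\varepsilon$, every $y^{[k]}$ lies in $\Pi$ on this interval. The intervals $\rho2^{-k}[\frac34,\frac74]$ cover $(0,t_*]$. Hence $y\in\Pi$ on $[-1,t_*]$.

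For $t\in[0,2]$ and $\tau=t_*-t$, define

$$\tilde x(t)=\big(\varepsilon y(\tau),\tilde x_4(t)\big),\qquad\tilde x_4'(t)=1-z(\tau),$$

with $\tilde x_4(0)$ arbitrary. This arc satisfies (5.2). It satisfies (5.3) because $g(\varepsilon y')\le z\le2\varepsilon$.

Writing $\xi=(\xi',\xi'')\in\mathbb R^3\times\mathbb R^3$, its initial data are

$$\alpha_0=(\varepsilon\xi',\tilde x_4(0)),\qquad\beta_0=(-\varepsilon\xi'',1-z_0).$$

By (5.5), these data fill an open subset of $\mathbb R^8$. This open set lies in $M\times N$, and hence in its interior. For small $\lambda>0$, the arc $\tilde x(t)+\lambda t^2(0,0,1,-1)$ verifies the Slater condition.

*Step 3: optimality.* Put $x^*=\tilde x''$ and $v^*(t)=(\varepsilon\Phi(\tau),-\nu(\tau))$. The function $x^*$ is Lipschitz, and

$$p(t)=x^{*\prime}(t)+v^*(t)=\Big(-6\varepsilon\sum_{\tau_k<t_*-t}\mu_kn_k,\ -\varepsilon\Big).$$

Thus $dp$ consists of the summable atoms $6\varepsilon\mu_k(n_k,0)$ at the times $t_*-\tau_k$. By (5.9), they belong to $K_M^*(\tilde x)$.

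For $(w,w_4)\in N$, inequality (5.8) applied to $-w$ gives

$$\big\langle v^*,(w,w_4)-\tilde x'\big\rangle\ge\nu\big(\psi-g(w)\big)+\nu\big(g(w)-z\big)=0.$$

Hence $v^*\in K_N^*(\tilde x')$ a.e. Finally, $x^*(2)=0$ and $p(2-)=(0,0,0,-\varepsilon)$. So $(x^*,v^*)$ is a multiplier pair, and $\tilde x$ is the optimal arc by Theorem 3.1.

*Step 4: oscillation of the jerk.* Use Lemma 4.2(b) and the convergence $y^{[k]}\to Y$ along multiples of four. They show that $y_1'-y_2'$ has simple zeros $s_j\downarrow0$ with $y_1'(s_j)\ne0$. At each of them $\psi_1-\psi_2$ has a simple zero, so $\psi'$ jumps upward.

A $C^1$ majorant cannot touch $\psi$ at such a corner. Therefore $z(s_j)>\psi(s_j)$, and $z''=\varepsilon$ on a neighborhood of $s_j$.

On the other hand, $\{z=\psi\}$ has positive measure in every right neighborhood of $0$, by Proposition 2.4. Almost everywhere on this set, $z''$ equals $\psi_1''$ or $\psi_2''$, and these tend to zero by (5.6). Off this set, $z''=\varepsilon$. Since $\tilde x_4'''(t)=-z''(t_*-t)$, we obtain (5.4).

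For any multiplier pair, $x^{*\prime}=\tilde x'''$ and $v^*=p-\tilde x'''$, where $p$ has one-sided limits. The last assertion follows. □

The basic qualification condition of [5] holds in Example 5.2, since $K_Q^*=\{0\}$. So, even under that condition and the Slater condition, [5, Theorem 5.1] cannot be made necessary by placing $x^{*\prime}$ and $v^*$ in any class of functions with one-sided limits. This rules out piecewise absolutely continuous functions, functions of bounded variation, and functions of finite $q$-variation for every $q<\infty$.

The last result shows that the example needs both kinds of viability constraint.

**Proposition 5.4** *In Example 5.2, delete the position constraints (5.2), or delete one of the inequalities (5.3). Then, for all initial data satisfying the Slater condition, the optimal jerk has bounded variation.*

**Proof** If one inequality in (5.3) is deleted, then $N$ has smooth boundary and Theorem 5.1 applies.

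Suppose that (5.2) is deleted. Take the pair from Theorem 3.1, for which $p$ is now constant, and put $v=\tilde x'$. It suffices to prove bounded variation on a one-sided neighborhood of each time $t_0$. We treat right neighborhoods; left neighborhoods are symmetric.

The active gradients in (5.3) are independent unless $v_1=v_2=0$ and $|v_4|=1$. At all other points, the local argument of Corollary 3.3 applies. So let $v(t_0)$ be an exceptional point. Near $t_0$,

$$v^*=-\lambda_1(v_1,0,0,v_4)-\lambda_2(0,v_2,0,v_4),\qquad v_i''=p_i+\lambda_iv_i,\quad i=1,2.$$

Here $\lambda_i\ge0$ vanishes where the $i$th constraint is inactive. The $\lambda_i$ are bounded because $v_4^*$ is bounded.

If $v_i'(t_0)=p_i=0$, then $v_i$ vanishes near $t_0$ by Gronwall's inequality. Otherwise $v_i$ has a strict sign just after $t_0$.

We claim that, on some interval $(t_0,t_1)$, either $|v_1|\ne|v_2|$ throughout or $v$ stays in one of the hyperplanes $v_1=\pm v_2$. This is clear if $v_1$ or $v_2$ vanishes identically. Otherwise reflect the coordinates so that both are positive, and put $d=v_1-v_2$. If $d'(t_0)\ne0$ or $p_1\ne p_2$, then $d$ has a strict sign just after $t_0$. In the remaining case,
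$$dd''=d(\lambda_1v_1-\lambda_2v_2)\ge0.$$
Then $d^2$ is convex and vanishes at $t_0$, so it is nondecreasing. This proves the claim.

In the first alternative only one fixed constraint can be active, and we apply Corollary 3.3 to its cylinder. In the second we project $p-v''\in K_N^*(v)$ onto the hyperplane. Its intersection with $N$ is an elliptic cylinder with smooth boundary, so Corollary 3.3 applies again. □

We have not determined whether dimension four is minimal in Theorem 5.3. Theorems 3.1 and 5.1 are proved for the minimum-energy problem only, not for a general convex mapping $F$.
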